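# Four crossings: sharp limits for inertial-only quadrotor estimation with an unknown constant drag coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial observer of Martin and Sarras requires the rotor drag coefficient to be known. We determine how much motion can replace this knowledge, for the model with Coriolis terms, ideal sensors and a constant coefficient. If the effective thrust is positive, four crossings of a fixed plane by the thrust axis determine the coefficient, the tilt and the whole velocity vector. Three crossings may leave the coefficient ambiguous by an arbitrary factor. Under the same assumptions, the thrust axis of an ambiguous flight travels at most $3\pi$, and this constant is sharp. For bounded flights with effective thrust bounded away from zero, we deduce a globally exponentially convergent observer. It needs only the excitation that uniform observability already requires when the coefficient is known.

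## I. Introduction

Because of rotor drag, the accelerometer of a quadrotor measures the in-plane velocity multiplied by a drag coefficient $c$ [1]. Tilt and velocity can therefore be estimated without external sensors. Martin and Sarras [2] do this with a constant-gain observer, and prove its convergence for ideal sensors under three hypotheses: the Coriolis terms are negligible, the tilt stays uniformly below $90^\circ$, and $c$ is known.

The coefficient sets the scale of the velocity estimate, and it changes with the payload and the propellers. It can be identified beforehand [3], or appended to the state of a Kalman filter, for this model [4], [5] or for richer ones [6], [7]. The latter works come with observability analyses, but as far as we know without a global convergence proof. Provably convergent observers that keep the Coriolis terms use calibrated measurements, such as the full body velocity [8], two components and a barometer [9], or Pitot tubes [10]. We know of no result stating how much motion guarantees that inertial data determine $c$.

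In this paper we ask how far the hypotheses of [2] can be removed. Some motion is necessary, since in hover every value of $c$ produces the same data. We keep the Coriolis terms, allow any attitude, and assume ideal sensors and a positive effective thrust, defined in (4). For constant $c$ we prove the following.

- If the thrust axis crosses some plane four times, then $c$, the tilt and the velocity are uniquely determined, whatever the amplitude and timing of the motion.
- Three crossings are not enough for any estimator, even at arbitrarily small speed and tilt.
- The supremum of the length travelled by the thrust axis in an ambiguous flight is $3\pi$. We also compute this supremum when the thrust condition is replaced by the tilt limit of [2], one singular velocity being excluded.
- Along bounded flights with effective thrust bounded away from zero, the condition for uniform observability is the same whether $c$ is known or not.

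Uniqueness and convergence extend to the motor-dependent coefficient of [2], under stronger conditions involving a vertical plane.

The main idea is that when the thrust axis lies in a plane, the velocity normal to that plane is measured up to the unknown scale. A sign-counting argument in the manner of Rolle's theorem then applies, and Crofton's formula converts crossings into length. From [2] we borrow the idea of relaxing the unit-norm constraint to obtain a linear system.

Section II sets up the problem. Section III proves uniqueness and Section IV the matching lower bounds. Section V gives the observer. Section VI contains numerical values and counterexamples to further extensions.

## II. Models

### A. The drag model

Let $V=(u,v,w)$, $\Omega$ and $\eta$ be the velocity, the angular velocity and the direction of gravity, in body axes. With thrust $T$ and mass $m$, the model of [1], [2] is

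$$\dot V=V\times\Omega+g\eta+a,\tag{1}$$

$$\dot\eta=\eta\times\Omega,\qquad|\eta|=1,\tag{2}$$

$$a=(a_x,a_y,a_z)=(-cu,-cv,-T/m),\qquad c=\lambda s(t).\tag{3}$$

In [2], $s$ is the sum of the motor speeds divided by $m$. The constant-coefficient model of [3], [4] corresponds to constant $s$. We assume that:

- $\Omega$, $T>0$ and $s>0$ are arbitrary continuous inputs;
- the data $(\Omega,a,s)$ are known exactly;
- the constant $\lambda>0$ and the initial state are unknown.

A solution on a nontrivial interval, together with its value of $\lambda$, is called a *flight*.

Let the rotation matrix $R$ solve $\dot R=R\Omega_\times$. Then $k:=R\eta$ is a constant unit vector, the vertical. With $\mathbf v:=RV$ and the *thrust axis* $n:=Re_3$, the model becomes

$$\dot{\mathbf v}+c\mathbf v=gk-fn,\qquad f:=\frac Tm-cw.\tag{4}$$

We call $f$ the *effective thrust*. Absorbing the axial term into the thrust in this way is familiar in control design [11]. The condition $f>0$ is mild: at hover thrust and with $c=0.25\ \mathrm{s}^{-1}$, it holds for all $w<39$ m/s.

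Conversely, a $C^1$ solution $(\mathbf v,n)$ of the first equation in (4) defines a flight, by choosing a $C^1$ rotation $R$ with $Re_3=n$, provided $T/m=n\cdot(gk-\dot{\mathbf v})$ is positive.

### B. Twin flights

Two distinct flights with the same data are *twins*. No estimator can tell them apart. Use the same $R$ for both, and mark the second with primes. By (1), $X:=\mathbf v'-\mathbf v$ is affine in time, with $\dot X=g(k'-k)$. By (3), $\lambda'\mathbf v'-\lambda\mathbf v$ is parallel to $n$. With $\kappa:=1-\lambda/\lambda'$, this reads

$$n\times(\kappa\mathbf v+X)\equiv0.\tag{5}$$

We call a flight *degenerate* if (5) holds for some real $\kappa$ and some affine $X$, not both zero. A flight that has a twin is degenerate.

When $\kappa\ne0$, set $z:=-X/\kappa$ and $U:=\mathbf v-z$. Then

$$U\parallel n,\qquad\dot U+cU=\gamma-fn,\qquad\gamma:=gk-\dot z-cz.\tag{6}$$

In the other direction, suppose a flight satisfies $\mathbf v-z\parallel n$ with $z$ affine. Take a positive $\lambda'\ne\lambda$ and set

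$$\mathbf v':=\mathbf v-\kappa z,\qquad k':=k-\kappa\dot z/g.\tag{7}$$

Then $\dot{\mathbf v}'-gk'=\dot{\mathbf v}-gk$ and $\lambda'\mathbf v'-\lambda\mathbf v\parallel n$. Hence (7) is a twin whenever $|k'|=1$.

## III. Four crossings suffice

Fix a unit vector $\nu$ and set $y:=\nu\cdot n$. A *swing* about the plane $\nu^\perp$ is a compact interval on which $y$ vanishes at both ends, does not change sign, and is not identically zero. A *triple* consists of three swings with disjoint interiors whose signs alternate in chronological order. Four sign changes of $y$, that is, four crossings of the plane, produce a triple.

For $0<c_l<c_u$, let $\delta^*$ be the unique positive root of $e^{c_l\delta}+e^{-c_u\delta}=2$.

**Proposition 1.** *A flight with $f>0$ is not degenerate, and hence has no twin, in each of the following cases:*

*(a) $c$ is constant and there is a triple about some plane;*

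*(b) $c_l\le c(t)\le c_u$ and there is a triple about a vertical plane, each swing of which lasts at least $\delta^*$;*

*(c) $c_l\le c(t)\le c_u$ and there are two triples about the same vertical plane, separated by a time of at least $1/c_l-1/c_u$.*

**Remark 1.** The uniqueness is global. Nothing is assumed about the attitude, velocity, coefficient or effective thrust of the competing flight. In case (a), the crossings can be counted from the rate gyro alone.

*Proof.* Suppose (5) holds. If $\kappa=0$, then $X=\sigma n$ for a scalar function $\sigma$. The affine function $\nu\cdot X=\sigma y$ vanishes at both ends of a swing, hence everywhere. So $X$ vanishes on the nonempty open set where $y\ne0$, and $X\equiv0$.

Now let $\kappa\ne0$ and put $E(t):=\exp\int^tc$. By (6),

$$\frac d{dt}\bigl(E\,\nu\cdot U\bigr)=E\,(\nu\cdot\gamma-fy).$$

Since $U\parallel n$, the function $\nu\cdot U$ vanishes wherever $y$ does. On every swing $I$ we therefore have

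$$\int_IE\,\nu\cdot\gamma\,dt=\int_IEfy\,dt.\tag{8}$$

The right-hand side is nonzero and has the sign of the swing.

In case (a), $\nu\cdot\gamma$ is affine. By (8) it takes alternating signs at three successive times, which is impossible.

In cases (b) and (c), $\nu\cdot k=0$. Setting $\zeta:=\nu\cdot z$, we get $E\,\nu\cdot\gamma=-\frac d{dt}(E\zeta)$. The increments of $E\zeta$ over the swings of a triple thus alternate in sign. This rules out a constant $\zeta$, so $E\zeta$ is a nonzero multiple of $H(t):=E(t)(t-t_*)$ for some $t_*$.

Each triple then contains a swing $[t_1,t_2]$ with $H(t_2)>H(t_1)$, followed by a swing $[t_3,t_4]$ with $H(t_4)<H(t_3)$. Since $H$ is negative before $t_*$ and increasing afterwards, $t_4<t_*$. Put $d_i:=t_*-t_i>0$, and let $\delta_1,\delta_2$ be the durations of the two swings. The two inequalities give

$$e^{c_l\delta_1}\le\frac{E(t_2)}{E(t_1)}<1+\frac{\delta_1}{d_2},\qquad e^{-c_u\delta_2}\le\frac{E(t_3)}{E(t_4)}<1-\frac{\delta_2}{d_3}.$$

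Consequently,

$$c_l<\frac{e^{c_l\delta_1}-1}{\delta_1}<\frac1{d_2}\le\frac1{d_3}<\frac{1-e^{-c_u\delta_2}}{\delta_2}<c_u.\tag{9}$$

The quotient involving $\delta_1$ is increasing, the one involving $\delta_2$ is decreasing, and they agree at $\delta^*$. So (9) is impossible in case (b). It also places $t_2$ in $(t_*-1/c_l,\,t_*-1/c_u)$, which cannot happen for both triples in case (c). ∎

**Remark 2.** The first paragraph of the proof shows that one swing suffices when $\lambda$ is known. The whole proof remains valid if $\mathbf v,n$ are Lipschitz, $c,f$ are bounded and measurable, and (4) holds almost everywhere. We do not claim that $\delta^*$ is optimal.

## IV. Lower bounds

In this section the coefficients are constant and the flights are defined on compact intervals.

### A. A family of twins

Fix $0<c<c'$ and $\kappa:=1-c/c'$. Take a smooth plane curve $\xi(t)$ and a smooth scalar function $\rho(t)$ such that

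$$\rho\,\dot\xi=P-\xi,\qquad P(t)=(P_1(t),h),\qquad\dot P_1=\beta,\tag{10}$$

where $h$ and $\beta\ge0$ are constants. Thus $\xi$ pursues a uniformly moving point when $\rho>0$, and flees it when $\rho<0$.

Set $N:=(\xi,1)$ and $n:=N/|N|$. For $G>0$ such that $b:=\kappa G\beta/(2cg)<1$, define

$$k:=\bigl(-b,0,\sqrt{1-b^2}\bigr),\qquad z:=\frac1c\Bigl(gk+\frac{G\beta}ce_1-G(P,1)\Bigr),\qquad\mathbf v:=z+G\rho N.\tag{11}$$

Then $\dot z=-G\beta e_1/c$ and $gk-\dot z-cz=G(P,1)$. Since $\rho\dot N=(P,1)-N$, equation (4) holds with

$$f=G(1-\dot\rho-c\rho)|N|.\tag{12}$$

The vector $k'=k+2be_1$ given by (7) has unit length. So (7) is a twin with coefficient $c'$, provided $T>0$. Its effective thrust is $f-(c'w'-cw)$, which is (12) with $c'$ in place of $c$.

As $G\to0$, we have $k,k'\to e_3$ and $\dot{\mathbf v}\to0$ uniformly. Hence $T/m\to gn_3>0$, and every smooth solution of (10) yields twins for small $G$.

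### B. Three crossings do not suffice

**Proposition 2.** *For any $0<c<c'$, there are twins with coefficients $c$ and $c'$, both with positive effective thrust, whose thrust axis crosses a plane three times. Their speeds, tilts and angular velocities can be made arbitrarily small.*

**Remark 3.** Any estimate of the coefficient is therefore wrong by a factor of at least $\sqrt{c'/c}$ on one of these flights. Their in-plane velocities also differ by the factor $c'/c$.

*Proof.* Take $0<t_0<4/c'$ and $A>0$. For $\tau:=t/t_0\in[-1,1]$, set

$$\xi=\bigl(A(3\tau-4\tau^3),\,0\bigr),\qquad\rho=-t/3,\qquad P=(2A\tau,0).\tag{13}$$

Then $\rho\dot\xi_1=A(4\tau^3-\tau)=P_1-\xi_1$, so (10) holds. The axis crosses $e_1^\perp$ at $\tau=0$ and $\tau=\pm\sqrt3/2$. By (12), the effective thrusts are $G(4+ct)|N|/3$ and $G(4+c't)|N|/3$, both positive.

Choose $G=g$, and let $R$ be a rotation about $e_2$. As $A\to0$ with $t_0$ fixed, $z$ and $\Omega$ tend to $0$, while $n,k,k'$ tend to $e_3$. Both velocities tend to $-gt\,e_3/3$, and $T/m\to4g/3>0$. It remains to take $t_0$ small and then $A$ small. ∎

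### C. The longest ambiguous manoeuvre

Let $\ell:=\int|\dot n|\,dt$ be the length travelled by the thrust axis on the unit sphere.

**Proposition 3.** *(i) The supremum of $\ell$ over flights with $f>0$ that have a twin is $3\pi$.*

*(ii) Let $\varepsilon=\cos\theta$ with $0<\theta<\pi/2$. Consider pairs of twins each of which satisfies $\eta_3\ge\varepsilon$ and, with its own coefficient, $cV\ne g\eta$ at all times. No sign condition is put on $f$. The supremum of $\ell$ over these pairs is*

$$L(\theta)=4\arctan\Bigl(\frac{\sqrt3}2\tan\theta\Bigr)+2\sin\theta\,\Bigl(\pi-\arctan\frac{\sqrt3}{\cos\theta}\Bigr).$$

*Both suprema are unchanged if two distinct coefficients are prescribed in advance.*

**Remark 4.** We have $L(\theta)\sim(4\pi/3+2\sqrt3)\,\theta$ as $\theta\to0$, and $L(\theta)\to3\pi$ as $\theta\to\pi/2$.

*Proof of (i).* A uniformly random plane through the origin separates two unit vectors with probability equal to their angle divided by $\pi$. If a continuous spherical curve has length greater than $3\pi$, so does some inscribed polygon. The expected number of sign changes of $\nu\cdot n$ along its vertices then exceeds $3$. Hence some plane is crossed four times, and Proposition 1(a) excludes a twin.

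Conversely, (13) has $\ell=6\arctan A$. Take $A$ large and then $G$ small. ∎

*Proof of (ii).* We use Crofton's formula [12]: the length of a piecewise $C^1$ spherical curve is $\pi$ times the mean number of zeros of $\nu\cdot n$, for $\nu$ uniform on the sphere. For almost every $\nu$, these zeros are simple and are not endpoints. We consider only such $\nu$.

We represent the cap $n_3\ge\varepsilon$ by the disc $D:=\{|\xi|\le\tan\theta\}$, through $N=(\xi,1)=n/n_3$. Lines correspond to great circles, and lengths are measured on the sphere unless stated otherwise.

The two points of $\partial D$ at polar angle $\pm\phi$ from its lowest point are joined by a chord of length $\chi(\phi):=2\arcsin(\sin\theta\sin\phi)$. Put

$$J(\phi):=\chi(\phi)+(\pi-\phi)\sin\theta,\qquad0\le\phi\le\pi.$$

The derivative $J'$ has the sign of $2\cos\phi-(\cos^2\phi+\varepsilon^2\sin^2\phi)^{1/2}$. So $J$ is largest at $\phi^*:=\arctan(\sqrt3/\varepsilon)$, and substitution gives $L=2J(\phi^*)$. Comparing with $\phi=0$ and $\phi=\pi/2$ shows that $L\ge2\pi\sin\theta$ and $L\ge4\theta$.

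*Step 1: reduction to (10).* Given twins, choose the axes so that $e_3=(k+k')/|k+k'|$. From $n\cdot k\ge\varepsilon$ and $n\cdot k'\ge\varepsilon$ we get $n_3\ge\varepsilon$. Moreover $\dot X_3=0$.

If $\kappa=0$, then $X=X_3N$ with $X_3$ a nonzero constant. So $\xi$ is affine and $\ell\le2\theta$.

If $\kappa\ne0$, write $U=\rho N$. Eliminating $f$ from (6) gives

$$\rho\dot N=\gamma-\gamma_3N,$$

where $\gamma$ is affine and $\gamma_3$ is constant. At a zero of $\nu\cdot N$, we thus have $\rho\,\nu\cdot\dot N=\nu\cdot\gamma$.

Suppose $\rho$ never vanishes. Then $\nu\cdot N$ has at most two zeros, since the slopes at successive simple zeros alternate. The proportion of planes meeting the cap is $\sin\theta$, so $\ell\le2\pi\sin\theta$.

Suppose $\rho(t_0)=0$ and $\gamma_3=0$. Then $\gamma=(t-t_0)\dot\gamma$. We must have $\dot\gamma\ne0$, for otherwise $\mathbf v(t_0)=z=gk/c$, which is excluded. So $t_0$ is the only zero of $\rho$, and $\xi$ moves along a line with at most one reversal. Hence $\ell\le4\theta$.

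In the remaining case, $\rho$ has a zero and $\gamma_3\neq0$. Dividing $\rho$ by $\gamma_3$ and rotating about $e_3$, we obtain (10).

*Step 2: the middle part.* Let $t_-$ and $t_+$ be the first and last zeros of $\rho$. At every zero, $\xi=P$ lies on the line $\Lambda:=\{\xi_2=h\}$.

Consider an interval that begins at a zero of $\rho$, and inside which $\rho>0$. There $(\xi_2-h)^2$ is nonincreasing, hence zero. The difference $d:=P_1-\xi_1$ starts from $0$ and satisfies $\dot d=\beta-d/\rho$, so it cannot become negative. Thus $\xi$ moves along $\Lambda$ with $\dot\xi_1=d/\rho\ge0$.

The form of (10) is preserved by the symmetry

$$(t,\xi_1,P_1,\rho)\mapsto(-t,-\xi_1,-P_1,-\rho).\tag{14}$$

The same conclusion therefore holds on an interval with $\rho<0$ that ends at a zero. It follows that $\xi$ moves monotonically to the right along $\Lambda$ on $[t_-,t_+]$. This part has length $\sigma_+-\sigma_-$, where $\sigma_\pm$ is the signed distance along $\Lambda$ from $(0,h)$ to $\xi(t_\pm)$.

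*Step 3: the outer parts.* We claim that the part before $t_-$ has length at most $L/2+\sigma_-$. If this part is empty or has $\rho<0$, Step 2 bounds its length by $\theta+\sigma_-$, which is enough.

Otherwise $\rho>0$, and $\xi_2$ tends monotonically to $h$. After a reflection we may assume $\xi_2\le h$. Define a comparison path $\Gamma$ with the same endpoints. It goes left from the initial point to $\partial D$, climbs the left half of $\partial D$ to height $h$, and goes right along $\Lambda$ to $\xi(t_-)$.

Take $\nu_1>0$ and write $F(\xi):=\nu\cdot(\xi,1)$. At a zero of $F(\xi(t))$ we have $\rho\,\frac d{dt}F(\xi)=F(P)$, and $F(P)$ is nondecreasing in time. An upward crossing therefore cannot be followed by a downward one, so there are at most two zeros.

If there is one zero, $F$ has opposite signs at the endpoints, so it also vanishes on $\Gamma$. If there are two, $F$ is positive at the endpoints and negative at some $\xi(t)$. Since $\nu_1>0$, it is then negative at the leftmost point of $D$ at the same height. That point lies on $\Gamma$, so $F$ vanishes at least twice along $\Gamma$. By Crofton's formula, $\Gamma$ is at least as long as the part considered.

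Let $\phi_0\le\phi_1$ be the polar angles corresponding to the initial height and to $h$. The length of $\Gamma$ is at most

$$\chi(\phi_0)+(\phi_1-\phi_0)\sin\theta+\tfrac12\chi(\phi_1)+\sigma_-\le J(\phi_0)+\sigma_-.$$

Here we used $\chi(\phi_1)\le2(\pi-\phi_1)\sin\theta$, as a chord is no longer than an arc with the same ends. This proves the claim.

By (14), the part after $t_+$ has length at most $L/2-\sigma_+$. Adding the three parts gives $\ell\le L$.

*Step 4: sharpness.* Consider the path that traverses the chord of angle $\phi^*$ from right to left, follows $\partial D$ clockwise over the top, and traverses the chord again. Its length is $L$. As a function of Euclidean arclength $l$, its unit tangent is $(\cos\psi,-\sin\psi)$, where $\psi$ is nondecreasing from $-\pi$ to $\pi$.

Approximate $\psi$ in $L^1$ by a smooth function with $\psi_l>0$, with values in $(-\pi,\pi)$, and with an interior zero $l_0$. Integrate the tangent and shrink the result slightly. This gives a smooth curve $\xi(l)$ in the interior of $D$, of spherical length arbitrarily close to $L$.

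Let $h:=\xi_2(l_0)$, the strict maximum of $\xi_2$. The tangent at $\xi(l)$ meets $\Lambda$ at

$$P=\xi+\frac{\xi_2-h}{\sin\psi}\,\xi_l.$$

The quotient is smooth at $l_0$, because $\sin\psi$ has a simple zero there. Differentiation gives

$$\frac{dP_1}{dl}=\frac{(h-\xi_2)\,\psi_l}{\sin^2\psi}>0,$$

with value $1/2$ at $l_0$. We may therefore use $t:=P_1/\beta$ as time, for any $\beta>0$. Equation (10) then holds with

$$\rho=\frac1\beta\,\frac{\xi_2-h}{\sin\psi}\,\frac{dP_1}{dl}.$$

Choose $\beta$ so large that $c'|\rho|<1$, and apply (11) with $G$ small. Both twins satisfy $\eta_3\ge\varepsilon$, since $k,k'\to e_3$. The third components of $c\mathbf v-gk$ and $c'\mathbf v'-gk'$ are $G(c\rho-1)$ and $G(c'\rho-1)$, which never vanish. ∎

**Remark 5.** The nearly extremal flights above descend at a speed close to $g/c$. Proposition 3 is thus sharp for the model, whereas Proposition 2 shows that the number of crossings is sharp even at low speed. Related estimates, bounding the length of a curve in a ball by its total curvature, appear in [13], [14]. They are not used here.

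## V. A global observer

Drop the constraint $|\eta|=1$ and take the state $x:=(V,\eta,\vartheta)\in\mathbb R^7$, with $\vartheta:=1/\lambda$. Equations (1), (2) and $\dot\vartheta=0$ form a linear system $\dot x=\mathcal A(t)x+B(t)$ with known coefficients. Equation (3) supplies the output

$$C(t)x:=\bigl(u+\vartheta a_x/s,\ v+\vartheta a_y/s\bigr)=0.$$

We use the classical Kalman-like observer [15], with $\alpha>0$ and $S(0)$ symmetric positive definite:

$$\dot{\hat x}=\mathcal A\hat x+B-S^{-1}C^\top C\hat x,\qquad\dot S=-\alpha S-\mathcal A^\top S-S\mathcal A+C^\top C.\tag{15}$$

The system is *uniformly observable* if its observability Gramian over windows of some fixed length is uniformly positive definite. We consider two conditions on the motion, each required to hold for some $\Delta,\mu>0$.

- **(E1)** Every interval of length $\Delta$ contains times $t,t'$ with $|n(t)-n(t')|\ge\mu$.
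- **(E2)** For a fixed horizontal unit vector $\nu$, every interval of length $\Delta$ contains a time with $\nu\cdot n\ge\mu$ and a time with $\nu\cdot n\le-\mu$.

**Proposition 4.** *Consider a flight on $[0,\infty)$ with $V,\Omega,a$ bounded, $f\ge f_0>0$ and $0<c_l\le c\le c_u$.*

*(i) Assume either that $c$ is constant and (E1) holds, or that (E2) holds. Then for every $\alpha$ and $S(0)$ there is $K$ such that, for all $\hat x(0)$,*

$$|\hat x(t)-x(t)|\le K(1+t)e^{-\alpha t}\,|\hat x(0)-x(0)|.$$

*(ii) For constant $c$, (E1) is equivalent to uniform observability. It is also equivalent to uniform observability of the six-state system in which $\lambda$ is known.*

*Proof.* Let $(\tilde V,\tilde\eta,\tilde\vartheta)$ solve the homogeneous system. Then $X:=R\tilde V$ is affine, with $\dot X=gR\tilde\eta$. With $\kappa:=-\lambda\tilde\vartheta$, the output has norm $|n\times(\kappa\mathbf v+X)|$. Uniform observability therefore means that, for some $\Delta^*,\mu^*>0$,

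$$\int_{t-\Delta^*}^t|n\times(\kappa\mathbf v+X)|^2\ge\mu^*\bigl(\kappa^2+|X(t)|^2+|\dot X|^2\bigr)\tag{16}$$

for all $t\ge\Delta^*$, all $\kappa$ and all affine $X$.

Under (E1) with constant $c$, take $\Delta^*:=j\Delta$ for an integer $j>3\pi/\mu$. Under (E2), take $\Delta^*:=10\Delta+1/c_l$. Suppose no $\mu^*$ works. Then there are windows, and pairs $(\kappa,X)$ of unit norm, for which the integrals tend to zero.

Translate these windows to $[0,\Delta^*]$. The functions $n,\mathbf v$ are bounded and uniformly Lipschitz, and $c,f$ are bounded. Along a subsequence, the former converge uniformly, the latter converge weakly-$*$, and $(\kappa,X)$ converges to a nonzero pair. The limit satisfies (5), and satisfies (4) almost everywhere. It inherits the bounds on $c$ and $f$ and the excitation condition.

Under (E1), the limit axis has length at least $j\mu>3\pi$. It has a triple, by the polygon argument of Proposition 3(i). Under (E2), the first and last subintervals of length $5\Delta$ each contain a triple about $\nu^\perp$. In both cases Proposition 1 and Remark 2 give a contradiction. This proves (16).

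The transition matrix of $\mathcal A$ satisfies $\|\Phi(\tau,t)\|\le1+g|t-\tau|$, and

$$S(t)=e^{-\alpha t}\Phi(0,t)^\top S(0)\Phi(0,t)+\int_0^te^{-\alpha(t-\tau)}\Phi(\tau,t)^\top C^\top C\,\Phi(\tau,t)\,d\tau.$$

Hence $S^{-1}$ is bounded, by the first term for $t\le\Delta^*$ and by (16) afterwards. The error $\tilde x:=\hat x-x$ satisfies $\frac d{dt}(S\tilde x)=-(\alpha I+\mathcal A^\top)S\tilde x$. Therefore

$$\tilde x(t)=e^{-\alpha t}S(t)^{-1}\Phi(0,t)^\top S(0)\,\tilde x(0),$$

which proves (i).

Knowing $\lambda$ amounts to restricting (16) to $\kappa=0$. For (ii), it remains to show that this restricted inequality implies (E1). If (E1) fails, then for every $\Delta^*$ and $\mu$ there is a window on which $n$ stays within $\mu$ of its initial value $n_0$. The choice $X\equiv n_0$ makes the integral at most $\Delta^*\mu^2$, so no $\mu^*>0$ works. ∎

**Remark 6.** The observer (15) estimates $w$ and $\lambda$ in addition to the variables of [2], and it tolerates inverted flight. In return, it integrates a $7\times7$ matrix and needs motion.

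## VI. Examples

### A. Numerical values

In (11) and (13), take $c=0.25\ \mathrm s^{-1}$, $c'=0.5\ \mathrm s^{-1}$, $t_0=2$ s, $A=0.05$ and $G=g$. The thrust axis rocks by $\pm2.9^\circ$ for four seconds, the speeds stay below $13$ m/s, and the thrust stays near $4mg/3$. The two flights give identical data. Yet their gravity directions differ by $5.7^\circ$, and their in-plane velocities by a factor of two.

For tilt limits of $10^\circ$, $30^\circ$ and $60^\circ$, the length $L(\theta)$ is about $76^\circ$, $223^\circ$ and $409^\circ$. If $c(t)$ stays within $10\%$ of $0.25\ \mathrm s^{-1}$, then $\delta^*\approx0.81$ s.

### B. Flights for which no number of crossings suffices

*Zero effective thrust.* Let $c$ be constant, $\mathbf v\equiv gk/c$ and $f\equiv0$. Equation (4) holds for every attitude motion, and $T>0$ whenever $\eta_3>0$. The accelerometer reads $a=-g\eta$, independently of $c$. So $f>0$ cannot be weakened to $f\ge0$ in Proposition 1, and the condition $cV\ne g\eta$ cannot be deleted from Proposition 3(ii).

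*Variable coefficient and tilted plane.* Let $c(t)$ be periodic and nonconstant, with mean $\bar c$. Take $k=e_3$, a small $\xi_0\ne0$, and

$$\xi(t)=\xi_0\exp\int_0^t(\bar c-c),\qquad N=(\xi,1),\qquad\mathbf v=\frac g{\bar c}\,(e_3-N).$$

Then (4) holds with $n=N/|N|$, $f=g|N|$ and $T>0$. Formula (7) with $z=ge_3/\bar c$ gives a twin for every $\lambda'\neq\lambda$. The axis is periodic and crosses a tilted plane infinitely often. For variable $c$, the word "vertical" therefore cannot be deleted from Proposition 1, and (E1) cannot replace (E2).

*Unknown accelerometer biases.* Let $c$ be constant, and let the body turn about $k=e_3$ at a constant rate $\omega\neq0$, with tilt $\theta\in(0,\pi/2)$. In complex notation for the horizontal plane, (4) has the solutions

$$n=\bigl(e^{i\omega t}\sin\theta,\ \cos\theta\bigr),\qquad\mathbf v=\Bigl(-\frac{fe^{i\omega t}\sin\theta}{c+i\omega},\ \frac{g-f\cos\theta}c\Bigr),$$

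with $f>0$ constant. All the body-frame signals are constant, and

$$\frac Tm=g\cos\theta+\frac{f\omega^2\sin^2\theta}{c^2+\omega^2}.$$

Varying $c$ with $f/(c^2+\omega^2)$ fixed leaves $\Omega$ and $a_z$ unchanged, and shifts $a_x,a_y$ by constants. Unknown constant biases on these two channels thus hide $c$ forever.

## VII. Conclusion

With ideal sensors, a constant drag coefficient and positive effective thrust, four crossings of a plane replace three hypotheses of [2]: the knowledge of the coefficient, the neglect of the Coriolis terms and the tilt limit. Three crossings do not. Along bounded flights with effective thrust bounded away from zero, estimating the coefficient requires no additional excitation. The optimal swing duration for a variable coefficient and the sharp sensitivity to measurement noise remain open.
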